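# Dimension and Radius Bound the Number of Facets of the Chvátal-Gomory Closure of an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Vielma proved that the Chvátal-Gomory (CG) closure of a rational ellipsoid is a rational polytope, and this is now known for every compact convex set. We show that for ellipsoids the finiteness is uniform. The closure of any bounded full-dimensional ellipsoid in $\mathbb R^n$ with real data and $\ell_1$-radius at most $\rho$, where $\rho\ge1$, is defined by at most $(1000\rho)^{2n}$ CG cuts. No bound in terms of dimension and radius holds for general convex bodies, even in $\mathbb R^3$. For fixed $n$, we determine the worst-case exponent of $\rho$ up to an absolute additive constant: it is $2n-2\log_2 n+O(1)$. The main step is to show that a cut with a long normal is implied by two simpler cuts, unless it separates an integer point very close to the ellipsoid. For rational ellipsoids in fixed dimension, the closure can then be computed in time polynomial in the radius and the encoding length.

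## 1 Introduction

Chvátal-Gomory (CG) cuts [5, 11] were introduced for linear Integer Programming, but they apply to any convex relaxation. Adding all of them gives the CG closure. Since there are infinitely many cuts, it is natural to ask whether finitely many suffice and, if so, how many.

For bounded sets the first question is settled. Schrijver [16] proved that the closure of a rational polyhedron is a rational polyhedron. Dey and Vielma [9] proved the same for rational ellipsoids, the first non-polyhedral case. Dadush, Dey and Vielma extended the result to strictly convex bodies [6] and then to all compact convex sets [7], and Dunkel and Schulz [10] independently treated non-rational polytopes. Braun and Pokutta [4] gave a short proof of the compact case. Zhu [17] extended it to sums of a compact convex set and a rational polyhedral cone.

Less is known about the second question. For rational polyhedra in fixed dimension, Bockmayr and Eisenbrand [3] bounded the number of inequalities by a polynomial in the encoding length. The theorems above for non-polyhedral sets give no bound. The size of a set is known to control the number of *rounds* of cuts in some cases, such as the unit cube [8], but this says nothing about the number of cuts in one round.

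Our main result answers the second question for bounded full-dimensional ellipsoids. The number of cuts needed is bounded in terms of the dimension $n$ and the radius $\rho$ alone, whatever the center, the eccentricity and the arithmetic of the data. For fixed $n$ the worst case grows as $\rho^{2n-2\log_2 n+O(1)}$. In comparison, a full-dimensional lattice polytope of the same radius has $O(\rho^{n(n-1)/(n+1)})$ facets [2]. Thus, in high dimension, the worst-case exponent for the first closure is about twice that for the integer hull. We know of no earlier bound of this kind for a non-polyhedral set.

Section 2 states the main theorem and outlines its proof, and Section 3 collects notation and standard facts. Section 4 studies the cuts that are not implied by two simpler ones. Section 5 proves the main theorem. Section 6 gives an algorithmic consequence and an extension to other curved bodies.

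## 2 Background, Main Result and Proof Outline

Let $C\subset\mathbb R^n$ be a nonempty compact convex set with support function $\sigma_C(a):=\max_{x\in C}\langle a,x\rangle$. The CG cut with normal $a\in\mathbb Z^n$ is $\langle a,x\rangle\le\lfloor\sigma_C(a)\rfloor$.

**Definition 1.** *For $S\subset\mathbb Z^n$, let $CC(S,C)$ be the set of points satisfying the CG cuts with normals in $S$. The CG closure is $C^1:=CC(\mathbb Z^n,C)$. We write $N(C)$ for the least cardinality of a set $S$ with $CC(S,C)=C^1$.*

We always have $C^1\subset C$, and $C^1$ has at most $N(C)$ facets. The general polyhedrality theorem reads as follows.

**Theorem 1 ([7]).** *$N(C)$ is finite for every compact convex set $C$.*

An *ellipsoid* is a set $T=c+AB^n$, where $B^n$ is the Euclidean unit ball, $c\in\mathbb R^n$, and $A\in\mathbb R^{n\times n}$ is invertible. It is *rational* if $c$ and $A$ can be chosen rational. Its *radius* is $\max_{x\in T}|x-c|_1$, which lies between the longest semi-axis and $\sqrt n$ times that semi-axis. Logarithms are to base 2 unless another base is shown.

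**Theorem 2 (Main Theorem).** *For every $n$ there are constants $c_n,C_n>0$ such that the following hold for all $\rho\ge1$.*

*(a) If $T\subset\mathbb R^n$ is an ellipsoid of radius at most $\rho$, then $T^1$ is a rational polytope and*
$$N(T)\le(1000\rho)^{2n}.$$

*(b) Every such ellipsoid also satisfies*
$$N(T)\le C_n\,\rho^{\,2n-2\log n+12}.$$

*(c) Some rational ellipsoid $T\subset\mathbb R^n$ of radius at most $\rho$ satisfies*
$$N(T)\ge c_n\,\rho^{\,2n-2\log n-10}.$$
*If $n\ge8$ and $\rho$ is large enough in terms of $n$, then $T$ can be chosen so that $T^1$ is full-dimensional and has at least this many facets.*

The proof does not use Theorem 1. The arguments of [4, 9] extract a finite subcover from an open cover, which leaves the number of cuts uncontrolled. One might try instead to bound the normals in terms of $n$ and $\rho$, but this is impossible.

*Example 1.* Let $u\in\mathbb R^2$ be a unit vector of irrational slope and let $T_\epsilon=-(1+\epsilon)u+B^2$ with $\epsilon>0$. Then $0\notin T_\epsilon$, so every description of the closure contains a cut that separates $0$. For each fixed $a\in\mathbb Z^2\setminus\{0\}$, we have $\sigma_{T_\epsilon}(a)=|a|_2-(1+\epsilon)\langle a,u\rangle>0$ when $\epsilon$ is small. Hence the normals that separate $0$ become arbitrarily long as $\epsilon\to0$.

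The proof must also use the shape of the ellipsoid, because Theorem 1 has no uniform version.

*Example 2.* For an integer $q\ge1$, let $Q=\operatorname{conv}\{(i,(q-i)^2):i=0,\dots,q\}+\mathbb R^2_+$. This set is described by nonnegativity and inequalities $\alpha_i\xi_1+\xi_2\ge\beta_i$, $0\le i<q$, with integers $1\le\alpha_i\le\beta_i$. Let $K\subset[-2,2]^3$ be the convex hull of $-e_1,-e_2,-e_3,e_1/2$ and the points
$$\Big(2,\ -\frac{\alpha_i}{\beta_i-1/2},\ -\frac1{\beta_i-1/2}\Big).$$
An integer vector $a$ has $\sigma_K(a)<1$ exactly when $a\ge0$ and either $a_1=0$, or $a_1=1$ and $(a_2,a_3)\in Q$. Since $0\in K$, these cuts have right-hand side $0$, and all other cuts are slack at $0$. By Theorem 1, $K^1$ agrees near $0$ with the polar of the cone generated by $e_2$, $e_3$ and the vectors $(1,i,(q-i)^2)$. So $K^1$ has at least $q+3$ facets.

Our approach is to discard every cut that follows from the sum of two simpler cuts, and to count those that remain. Figure 1 lists the resulting description.

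**Fig. 1.** A description of the CG closure of an ellipsoid

> **Step 1** Take the remaining cuts with short normals.
>
> **Step 2** For each integer point just outside $T$, take the remaining cuts with long normals that are attached to it.
>
> **Step 3** Add the equations forced by directions in which $T$ has width less than one. Among cuts that become parallel, keep only the strongest.

For Step 2, we show that all long normals attached to one integer point lie close to each other, although they may be arbitrarily far from the origin. A packing argument then gives (a). For (b), we show that a short normal is of one of three kinds. It is well below the maximal length, or its point of tangency has many nearly integral coordinates, or it lies near a rational subspace of codimension about $\log n$. Each kind is rare. For (c), we construct a lattice in which the third kind occurs.

Several ingredients come from earlier work. Writing a normal as a sum of simpler ones underlies the proofs of Schrijver [16] and Zhu [17]. Dey and Vielma [9] detect a fractional coordinate of a boundary point by adding a unit vector to an integer approximation of its normal, and we use that idea quantitatively. Keeping one cut from each parallel class appears in [4].

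## 3 Notation and Standard Results from Convex Analysis and the Geometry of Numbers

Fix $\rho\ge1$ and an ellipsoid $T=c+AB^n$ of radius at most $\rho$. Write $|\cdot|$ for the Euclidean norm. On normals we use the inner product $(a,b):=\langle A^Ta,A^Tb\rangle$ and its norm $\|\cdot\|$. On points we use the dual norm $\|x\|_*:=|A^{-1}x|$. These have the following properties.

- The support function of $T$ is $\sigma(a)=\langle a,c\rangle+\|a\|$. We put $f(a):=\lfloor\sigma(a)\rfloor$.
- We have $\|a\|\le\rho|a|_\infty$ and $|x|_1\le\rho\|x\|_*$.
- For $\|u\|=1$, the maximizer of $\langle u,\cdot\rangle$ on $T$ is $y(u):=c+AA^Tu$. It satisfies
$$\langle b,y(u)\rangle=\langle b,c\rangle+(b,u),\qquad \|y(u)-y(u')\|_*=\|u-u'\|.\tag{1}$$
- By comparison of volumes, a ball of radius $r$ in a $k$-dimensional normed space contains at most $(1+2r/\delta)^k$ points with mutual distances at least $\delta$.

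We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $n$. We need three facts about lattices.

- *Reduced bases* [14]. Since $\|e_i\|\le\rho$ for all $i$, the lattice $\mathbb Z^n$ has a basis $v_1,\dots,v_n$ whose lengths $w_i:=\|v_i\|$ satisfy
$$w_i\lesssim\rho,\qquad \max_i|x_i|w_i\lesssim\Big\|\sum_ix_iv_i\Big\|\quad\text{for all }x\in\mathbb R^n.\tag{2}$$
We fix such a basis.
- *Transference* [1]. Let $L$ be a full-rank lattice in a Euclidean space of dimension at most $n$. If some point has distance more than $\delta$ from $L$, then some nonzero linear form of norm at most $n/(2\delta)$ is integer-valued on $L$.
- *Sections.* Let $L$ have rank at least two, let $\lambda$ be the least length of a nonzero vector of its dual $L^*$, and let $z\in L^*\setminus\{0\}$. The dual of $L\cap z^\perp$ is the orthogonal projection of $L^*$ along $z$. Its nonzero vectors have length at least $\frac{\sqrt3}2\lambda^2/\|z\|$, because every rank-two sublattice of $L^*$ has determinant at least $\frac{\sqrt3}2\lambda^2$.

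## 4 Irreducible Cuts

Fix a total order $\prec$ on $\mathbb Z^n$ such that $\|b\|<\|a\|$ implies $b\prec a$. A nonzero $a\in\mathbb Z^n$ is *reducible* if
$$a=b+b'\quad\text{with}\quad b,b'\prec a\quad\text{and}\quad f(b)+f(b')\le f(a).$$
Otherwise it is *irreducible*. The cut of a reducible vector is implied by those of $b$ and $b'$. Every vector has finitely many predecessors, so by induction the irreducible vectors define $T^1$. We call an irreducible vector *long* if $\|a\|>5000\rho^2$, and *short* otherwise.

For a given irreducible $a$, we write
$$h:=\|a\|,\qquad u:=a/h,\qquad y:=y(u),\qquad s:=f(a)+1-\sigma(a)\in(0,1].$$
For any vector $b$, we put $t(b):=(b,u)$ and $d(b):=\|b-t(b)u\|$.

Theorem 2 rests on three results. The first two describe the long vectors.

**Proposition 1.** *If $a$ is long, then $s\le1/2$ and there is $p\in\mathbb Z^n\setminus T$ with*
$$\langle a,p\rangle=f(a)+1\qquad\text{and}\qquad\|y-p\|_*\le24\rho/h.$$

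We call $p$ the *anchor* of $a$.

**Proposition 2.** *The long vectors with a given anchor are covered by at most $600\rho$ balls of $\|\cdot\|$-radius $100\rho$.*

The third result concerns short vectors and is needed only for part (b). Define
$$I:=\{i:\tfrac12\le w_i\le\rho^{1/4}\},\qquad U:=\operatorname{span}\{v_i:w_i\le\rho^{1/4}\},\qquad m:=n-\dim U.$$
When $I\neq\emptyset$, let $\tau(a):=\max_{i\in I}\operatorname{dist}(\langle v_i,y\rangle,\mathbb Z)$.

**Proposition 3.** *Suppose that $I\ne\emptyset$ and that $\rho$ is large enough in terms of $n$. Let $\varepsilon\ge1/n$, and let $J\ge1$ be an integer with $2^J\varepsilon\le1/4$. Then the short vectors $a$ with $\tau(a)\|a\|\ge\rho^{2-\varepsilon}/2$ lie in $\lesssim\rho^{2(m-J)+1/2}$ cosets of $U$.*

### 4.1 Proofs of Propositions 1 and 2

The basic observation is that integer vectors near the segment $[0,a]$ take nearly integral values at $y$.

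**Lemma 1.** *Let $a$ be irreducible and $b\in\mathbb Z^n$. Put $d=d(b)$ and $t'=\min\{t(b),h-t(b)\}$. If $t'>0$ and $d\le t'$, then*
$$s\le d^2/t'\qquad\text{and}\qquad\operatorname{dist}(\langle b,y\rangle,\mathbb Z)\le d^2/t'.$$

*Proof.* Let $t=t(b)$ and $b'=a-b$. Both $\|b\|^2=t^2+d^2$ and $\|b'\|^2=(h-t)^2+d^2$ are at most $t^2+(h-t)^2<h^2$. Since $a$ is irreducible,
$$f(b)+f(b')\ge f(a)+1=\langle b,y\rangle+\langle b',y\rangle+s.$$
Put $\psi(v):=\|v\|-t(v)\ge0$. By (1), $f(v)\le\langle v,y\rangle+\psi(v)$ for every $v$. Hence
$$s-\psi(b')\le f(b)-\langle b,y\rangle\le\psi(b).$$
Both claims follow, because $\psi(b)+\psi(b')\le\frac{d^2}{2t}+\frac{d^2}{2(h-t)}\le d^2/t'$. ∎

*Proof of Proposition 1.* Let
$$\Sigma:=\{\lambda a+v:\tfrac13\le\lambda\le\tfrac23,\ \|v\|\le2\rho\},\qquad Z:=\mathbb Z^n\cap(\Sigma+[-1,1]^n).$$
Each $b\in Z$ satisfies $\|b-\lambda a\|\le3\rho$ for some $\lambda\in[\frac13,\frac23]$. So Lemma 1 applies with $d\le3\rho$ and $t'\ge h/4$. With $\eta:=36\rho^2/h<1/100$, we get
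$$s\le\eta,\qquad \operatorname{dist}(\langle b,y\rangle,\mathbb Z)\le\eta\quad\text{for all }b\in Z.$$
For each $i$, the set $Z$ contains two points that differ by $e_i$. Hence there is $p\in\mathbb Z^n$ such that $z:=y-p$ satisfies $|z|_\infty\le2\eta$.

For $b\in Z$, let $k(b)$ be the integer nearest to $\langle b,z\rangle$, so that $|\langle b,z\rangle-k(b)|\le\eta$. If $b,b'\in Z$ differ by some $e_i$, then $|k(b)-k(b')|\le4\eta<1$. Any two points of $Z$ are joined by such steps inside $Z$. Indeed, this holds within each cube $x+[-1,1]^n$, two cubes whose centers are at $\ell_\infty$-distance at most $1/2$ share an integer point, and $\Sigma$ is convex. So $k(b)$ is a constant $k$.

If $b$ is the coordinatewise rounding of $a/3$, then both $b$ and $2b$ lie in $Z$. This gives $|k|\le3\eta$, so $k=0$. Therefore
$$|\langle b,z\rangle|\le\eta\quad\text{for all }b\in Z.\tag{3}$$
Since $Z=a-Z$, we obtain $|\langle a,z\rangle|\le2\eta$. The integer $f(a)+1-\langle a,p\rangle=s+\langle a,z\rangle$ has absolute value at most $3\eta$, so it is zero. In particular $\langle a,p\rangle>\sigma(a)$, and $p\notin T$.

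Finally, choose $v$ with $\|v\|=2\rho$ and $\langle v,z\rangle=2\rho\|z\|_*$. Let $b^\pm\in Z$ be the roundings of $a/2\pm v$. Then $\|b^+-b^--2v\|\le\rho$, and (3) yields
$$2\eta\ge\langle b^+-b^-,z\rangle\ge3\rho\|z\|_*.$$
Hence $\|z\|_*\le24\rho/h$. ∎

*Proof of Proposition 2.* Let $a'$ be the $\prec$-first long vector with anchor $p$, and let $a$ be any other. Use primes for the quantities belonging to $a'$, and put $\Delta:=h-h'\ge0$. By (1) and Proposition 1,
$$\|u-u'\|\le48\rho/h'.\tag{4}$$
Thus $\|a-a'\|\le\Delta+48\rho<h$, so both $a'$ and $a-a'$ precede $a$. Since $a$ is irreducible,
$$\sigma(a-a')\ge f(a)+1-f(a')=\sigma(a)-\sigma(a')+1+s-s'.$$
As $s'\le1/2$, this gives $\|a-a'\|\ge\Delta+1/2$. Using (4), we find
$$\Delta\le\|a-a'\|^2-\Delta^2=hh'\|u-u'\|^2\le2304\rho^2h/h'.$$
The right-hand side is at most $h/2$, so $h\le2h'$. It follows that $\Delta\le4608\rho^2$ and $\|a-hu'\|\le96\rho$.

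So $a$ lies within $96\rho$ of the segment $\{\lambda u':h'\le\lambda\le h'+4608\rho^2\}$. This segment is covered by at most $600\rho$ balls of radius $4\rho$. ∎

### 4.2 Proof of Proposition 3

Fix $a$ as in the proposition and write $\tau=\tau(a)\le1/2$. We first show that certain cylinders around the ray through $a$ contain no integer vector.

**Lemma 2.** *If $\rho/\tau\le H\le h/4$, then no $b\in\mathbb Z^n$ satisfies both $|t(b)-H|\le H/2$ and $d(b)\le\sqrt{\tau H}/6$.*

*Proof.* Suppose that $b$ does, and let $i\in I$ attain $\tau$. For large $\rho$ we have $w_i\le\rho^{1/4}\le\sqrt{\tau H}/6\le H/8$. So Lemma 1 applies to both $b$ and $b+v_i$, with $t'\ge H/4$ and $d\le\sqrt{\tau H}/3$. Their values at $y$ are each within $4\tau/9$ of an integer. Hence $\langle v_i,y\rangle$ is within $8\tau/9$ of an integer, a contradiction. ∎

*Proof of Proposition 3.* We attach a chain of subspaces to $a$, and then count the possible chains.

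**Construction.** We build subspaces $\mathbb R^n=V_0\supset V_1\supset\dots\supset V_J\supset U$, where $V_j$ has codimension $j$ and is spanned by $L_j:=\mathbb Z^n\cap V_j$. Let $L_j^*\subset V_j$ be the dual lattice with respect to $(\cdot,\cdot)$, and let $\lambda_j$ be the least length of a nonzero vector in it. We also build numbers $0<H_j\le h/4$ such that
$$\lambda_j^2\tau H_j\gtrsim\rho^{-2^j\varepsilon},\qquad H_j\gtrsim h\rho^{-(2^j-1)\varepsilon},\qquad \operatorname{dist}(u,V_j)\le\tfrac1{20}\sqrt{\tau/H_j}.\tag{5}$$
Since $J\le\log n$, the implied constants depend only on $n$.

Start with $H_0=h/4$. A nonzero vector of $L_0^*$ has a nonzero integer product with some $e_i$, so $\lambda_0\ge1/\rho$. Thus (5) holds for $j=0$.

Assume (5) for some $j<J$, and write $H=H_j$. Then $\tau H\gtrsim\rho^{2-2^j\varepsilon}\ge\rho^{7/4}$, so $\tau H\ge\rho$ and Lemma 2 applies. Equip $V_j$ with the Euclidean norm
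$$E(v):=\Big(\frac{t(v)^2}{H^2}+\frac{d(v)^2}{\tau H}\Big)^{1/2}.$$
Let $\tilde u$ be the orthogonal projection of $u$ onto $V_j$ with respect to $(\cdot,\cdot)$, and let $\varphi=\|u-\tilde u\|$. Then $t(\tilde u)=1-\varphi^2$ and $d(\tilde u)\le\varphi$. A vector $b\in L_j$ with $E(b-H\tilde u)\le1/20$ would satisfy
$$|t(b)-H|\le H/20+H\varphi^2\le H/2,\qquad d(b)\le\sqrt{\tau H}/20+H\varphi\le\sqrt{\tau H}/10.$$
Lemma 2 excludes this. By transference, there is a nonzero $z_j\in L_j^*$ with $|(z_j,v)|\le10nE(v)$ for all $v\in V_j$.

We have $E(z_j)\le\|z_j\|/\sqrt{\tau H}$ and $E(\tilde u)\le2/H$. Taking $v=z_j$ and $v=\tilde u$ therefore gives
$$\|z_j\|\le\frac{10n}{\sqrt{\tau H}},\qquad|(z_j,u)|\le\frac{20n}H.\tag{6}$$
For $v_i\in U$, the integer $(z_j,v_i)$ has absolute value at most $10n\rho^{-1/4}<1$. So $z_j$ is orthogonal to $U$. Define
$$V_{j+1}:=V_j\cap z_j^\perp,\qquad H_{j+1}:=\frac{\tau H^2\|z_j\|^2}{(800n)^2}.$$
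By (6), $H_{j+1}\le H/4$. The fact on sections gives $\lambda_{j+1}\gtrsim\lambda_j^2/\|z_j\|$. Hence
$$\lambda_{j+1}^2\tau H_{j+1}\gtrsim(\lambda_j^2\tau H)^2,\qquad H_{j+1}\gtrsim H\cdot\lambda_j^2\tau H,$$
and
$$\operatorname{dist}(u,V_{j+1})\le\varphi+\frac{|(z_j,u)|}{\|z_j\|}\le\Big(\frac1{40}+\frac1{40}\Big)\sqrt{\tau/H_{j+1}}.$$
These three estimates give (5) for $j+1$. In particular, $J\le m$ whenever such a vector $a$ exists.

**Counting.** From (5) and (6) we obtain
$$\|z_j\|\lesssim\rho^{2^{j-1}\varepsilon}\lambda_j,\qquad|(z_j,a)|\lesssim\rho^{2^j\varepsilon}.$$
Suppose that $V_j$ and the coset $a+V_j$ are given. The vector $z_j$ lies in $L_j^*\cap U^\perp$, which has rank $m-j$. By packing, there are $\lesssim\rho^{2^{j-1}\varepsilon(m-j)}$ choices for $z_j$.

Since $a$ is known modulo $L_j$, the number $(z_j,a)$ is then known modulo $1$. It therefore has $\lesssim\rho^{2^j\varepsilon}$ possible values, and each value determines $a+V_{j+1}$. So the affine space $a+V_J$ has $\lesssim\rho^\gamma$ possibilities, where
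$$\gamma=\sum_{j<J}2^j\varepsilon\Big(\frac{m-j}2+1\Big)\le2^J\varepsilon\Big(\frac{m-J}2+2\Big)\le\frac{m-J}8+\frac12.$$

Write $a=\sum_ix_iv_i$. The coset $a+U$ is given by the $m$ integers $x_i$ with $w_i>\rho^{1/4}$, and by (2) each satisfies $|x_i|\lesssim\rho^{7/4}$. Once $a+V_J$ is fixed, these integers lie in an affine subspace of dimension $m-J$, so some $m-J$ of them determine the rest. The total number of cosets of $U$ is thus
$$\lesssim\rho^{\gamma+7(m-J)/4}\le\rho^{2(m-J)+1/2}.\qquad∎$$

## 5 Proof of Main Theorem

Every anchor $p$ satisfies
$$1<\|p-c\|_*\le1+\frac1{2\rho}.\tag{7}$$
So there are finitely many anchors. By Proposition 2 there are finitely many irreducible vectors, and $T^1$ is a rational polytope.

A thin ellipsoid has very many integer normals of small norm, and Step 3 of Figure 1 removes this dependence on the shape. Let $W$ be the linear span of the integer vectors $v$ with $\|v\|<1/2$.

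**Lemma 3.** *There is a set $S$ of irreducible vectors, pairwise incongruent modulo $W$, with $N(T)\le|S|+2n$.*

*Proof.* Choose a basis of $W$ consisting of integer vectors $v$ with $\|v\|<1/2$. For each of them, $f(v)+f(-v)\le2\|v\|<1$, so $f(v)+f(-v)\le0$. The at most $2n$ cuts with normals $\pm v$ therefore define either the empty set or an affine space on which $\langle w,\cdot\rangle$ is constant for every $w\in W$.

On this set, of any two cuts with normals congruent modulo $W$, one implies the other. Keep a strongest irreducible vector from each class. ∎

Fix such a set $S$. Its elements have mutual distances at least $1/2$.

*Proof of Theorem 2(a).* By packing, $S$ contains at most $(20001\rho^2)^n$ short vectors.

Distinct integer points have $\|\cdot\|_*$-distance at least $1/\rho$. So the open balls of radius $1/(2\rho)$ around the anchors are disjoint. By (7), they lie in the shell around $c$ with radii $1-1/(2\rho)$ and $1+1/\rho$. The number of anchors is therefore at most
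$$(2\rho+2)^n-(2\rho-1)^n\le3n(4\rho)^{n-1}.$$
By Proposition 2 and packing, each anchor accounts for at most $600\rho(401\rho)^n$ elements of $S$. Since $450n\le450^n$, we conclude that
$$N(T)\le\big(2n+20001^n+450n\cdot1604^n\big)\rho^{2n}\le(1000\rho)^{2n}.\qquad∎$$

*Proof of Theorem 2(b).* By (a), we may assume that $\rho$ is large in terms of $n$. An element $\sum_ix_iv_i$ of $S$ is determined by the coordinates $x_i$ with $w_i\ge1/2$. By (2), the number of elements of $S$ in a ball of radius $r\ge\rho$ is therefore
$$\lesssim\prod_{w_i\ge1/2}\frac r{w_i}.\tag{8}$$

An anchor $p$ is determined by the integers $\langle v_i,p\rangle$, and $|\langle v_i,p-c\rangle|\le2w_i$. So there are $\lesssim\prod_{w_i\ge1/2}w_i$ anchors. By Proposition 2 and (8), $S$ has $\lesssim\rho^{n+1}$ long vectors.

If $|I|\le n/2$, then (8) shows that $S$ has $\lesssim\rho^{2|I|+7m/4}\le\rho^{15n/8}$ short vectors. Both $n+1$ and $15n/8$ are at most $2n-2\log n+12$. It remains to count the short vectors when $|I|>n/2$.

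For a short $a\in S$, let $q=\lceil\|a\|\rceil$. Let $\Theta$ be the least number in $\{\rho,2\rho,4\rho,\dots\}$ with $\Theta\ge\tau(a)\|a\|$. Then $\Theta\lesssim\rho^2$, and the pairs $(q,\Theta)$ divide these vectors into $\lesssim\rho^2\log\rho$ groups. Fix one group and put
$$\varepsilon:=\max\{1/n,\ 2-\log_\rho\Theta\}.$$
Let $J$ be the largest positive integer with $2^J\varepsilon\le1/4$, or $J=0$ if there is none. In both cases $J>\log(1/\varepsilon)-3$.

The group meets $\lesssim\rho^{2(m-J)+1/2}$ cosets of $U$. For $J=0$ this follows from (2). For $J\ge1$ we have $\Theta\ge\rho^{2-\varepsilon}>\rho$, so $\tau(a)\|a\|>\Theta/2$ and Proposition 3 applies.

To count within one coset, put $\xi_i(a):=(v_i,a)/w_i$ for the $n-m$ indices with $v_i\in U$. If $v=\sum_ix_iv_i\in U$, then (2) gives
$$\|v\|^2=\sum_ix_i(v_i,v)\lesssim\|v\|\max_i|\xi_i(v)|.$$
Hence the vectors $\xi(a)$ of distinct elements of $S$ in one coset have distance $\gtrsim1$. Each unit cube contains $\lesssim1$ of them.

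If $w_i<1/2$, we use only the bound $|\xi_i(a)|\lesssim\rho^2$. If $i\in I$, let $k_i$ be an integer nearest to $\langle v_i,y\rangle$. Then $|k_i-\langle v_i,c\rangle|\le2w_i$, so $k_i$ has $\lesssim w_i$ possible values. By (1),
$$\big|(v_i,a)-q\,(k_i-\langle v_i,c\rangle)\big|\le\Theta+2w_i\le3\Theta.$$
Thus $\xi_i(a)$ lies in one of $\lesssim w_i$ fixed intervals of length $6\Theta/w_i\ge1$. These are covered by $\lesssim\Theta$ unit intervals. The number of members of the group in one coset is therefore
$$\lesssim\rho^{2(n-m)}(\Theta/\rho^2)^{|I|}\lesssim\rho^{2(n-m)-\varepsilon n/2+1/2},$$
where the term $1/2$ covers the case $\varepsilon=1/n$.

So the group has $\lesssim\rho^{2n-2J-\varepsilon n/2+1}$ members. Since $2\log x-x/2<2.2$ for all $x>0$, this exponent is at most
$$2n-2\log n+7+2\log(\varepsilon n)-\varepsilon n/2\le2n-2\log n+9.2.$$
Summing over the groups proves (b). ∎

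For the lower bound, we build a lattice of normals with a short basis, in which many vectors of almost quadratic length give indispensable cuts. The letters $m$ and $h$ are now given new values.

Let $n\ge8$, $m=\lceil\log n\rceil$ and $k=n-m\ge5$. For a positive even integer $M$, put
$$R=M^{2^m},\qquad t_i=R^{2-2^{1-i}}\quad(1\le i\le m),\qquad h=t_m.$$
The numbers $\sqrt{t_i}$ and $t_{i+1}/t_i=R/\sqrt{t_i}$ are integers, and $4$ divides $h$. Let $\Lambda\subset\mathbb Z^m$ be generated by
$$g_i=t_ie_m+4\sqrt{t_i}\,e_i\quad(i<m),\qquad g_m=he_m.$$
Let $L=\Lambda\times4\mathbb Z^k$. Let $\mathcal A$ be the finite set of vectors $a=(g_m,a')\in L$ for which $|a|$ is an integer and $|a|\le9h/8$.

**Lemma 4.** *For $a\in\mathcal A$, the point $\xi=a/|a|-e_m/h$ satisfies $|\xi|<1$ and $\langle a,\xi\rangle=|a|-1$. Moreover, $\langle v,\xi\rangle<|v|-1$ for all $v\in L\setminus\{0,a\}$.*

*Proof.* Write $a/|a|=(re_m,y')$, so that $8/9\le r\le1$ and $|y'|<1/2$. The first two claims follow from $\xi=((r-1/h)e_m,y')$.

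Let $v=(g,v')\in L\setminus\{0,a\}$. If $g=0$, then $|v|-\langle v,\xi\rangle\ge|v'|/2\ge2$. Otherwise, write $g=\sum_in_ig_i$, and put $t=\langle g,e_m\rangle$ and $d=|g-te_m|$. Then
$$d^2=16\sum_{i<m}n_i^2t_i\ge16\operatorname{dist}(t,h\mathbb Z).\tag{9}$$
Also $d\ge4$ unless $g\in\mathbb Zg_m$, so $|g|\ge4$ in every case. The Cauchy-Schwarz inequality gives $|v|\ge r|g|+\langle v',y'\rangle$. Hence
$$|v|-\langle v,\xi\rangle\ge r(|g|-t)+t/h.\tag{10}$$

**Case 1: $t\le0$.** The right-hand side of (10) is at least $r|g|>1$.

**Case 2: $t\ge h$.** The right-hand side exceeds $1$ unless $g=g_m$, when it equals $1$. In that case (10) is strict, because equality in the Cauchy-Schwarz inequality would force $v=a$.

**Case 3: $0<t<h$.** Here $d\ge4$, and (9) gives $d^2/t\ge16(1-t/h)$. Therefore
$$|g|-t\ge\frac{d^2}{d+2t}\ge\min\Big\{\frac d3,\frac{d^2}{3t}\Big\}\ge\frac43\Big(1-\frac th\Big).$$
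Since $4r/3>1$, the right-hand side of (10) exceeds $1$. ∎

*Proof of Theorem 2(c).* The exponent is negative for $n\le7$, and $N(T)\ge1$ for every ellipsoid. So we may assume that $n\ge8$ and that $\rho$ is large. Take the largest even $M$ with $8nR\le\rho$. Then $R\gtrsim\rho$.

The vectors $g_1$ and $g_{i+1}-(t_{i+1}/t_i)g_i$, $i<m$, form a basis of $\Lambda$. The latter equal $4\sqrt{t_{i+1}}\,e_{i+1}-4Re_i$, with the first term absent when $i+1=m$. So $L=G\mathbb Z^n$ for an integer matrix $G$ whose columns have length at most $8R$.

For rational $\theta\in[3/4,1)$, the ellipsoid $T=\theta G^TB^n$ is rational and has radius at most $8nR\le\rho$. Under the substitution $x=G^T\xi$, its CG cuts become
$$\langle v,\xi\rangle\le\lfloor\theta|v|\rfloor,\qquad v\in L.$$
Every nonzero $v\in L$ has $|v|\ge4$, so the right-hand side is at least $|v|/2$. Hence $T^1$ is full-dimensional.

Let $a\in\mathcal A$, and let $\xi$ be as in Lemma 4. The quotient $(|v|-1-\langle v,\xi\rangle)/|v|$ is positive on $L\setminus\{0,a\}$, and its lower limit as $|v|\to\infty$ is at least $1-|\xi|>0$. So it has a positive lower bound $\nu$. Put $\tilde\xi=\xi+\nu a/(2|a|)$. If $\theta\ge1-\nu/2$, then
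$$\langle v,\tilde\xi\rangle\le\theta|v|-1<\lfloor\theta|v|\rfloor\quad(v\ne0,a),\qquad\langle a,\tilde\xi\rangle>|a|-1\ge\lfloor\theta|a|\rfloor.$$
Thus the cut of $a$ is not implied by all the other cuts together. Choose $\theta$ so close to $1$ that this holds for every $a\in\mathcal A$. These cuts then belong to every irredundant description of $T^1$ by CG cuts, so they define distinct facets.

It remains to count $\mathcal A$. There are $\gtrsim h$ multiples $\beta$ of $4$ in $[17h/16,9h/8]$. For each of them, $(\beta^2-h^2)/16$ is an integer of size at least $h^2/128$. Choose the first $k-4$ coordinates of $a'/4$ to be arbitrary integers of absolute value at most $h/(12\sqrt k)$. By Lagrange's four-square theorem, the last four can be chosen so that $|a|=\beta$. Hence
$$|\mathcal A|\gtrsim h^{k-3}\gtrsim\rho^{(n-m-3)(2-2^{1-m})}.$$
Since $n\le2^m$ and $m<\log n+1$, the exponent is at least $2n-2m-8\ge2n-2\log n-10$. ∎

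## 6 Remarks

Dey and Vielma [9] observed that their covering step is not algorithmic. The results above give the following algorithms.

**Corollary 1.** *Fix $n$. Let $T$ be given by rational $A$ and $c$ of encoding length $\ell$, and let $\rho$ be the maximum of $1$ and its radius. Then linear optimization over $T^1$ can be done in polynomial time. All vertices and facets of $T^1$ can be listed in time polynomial in $\ell$ and $\rho$.*

*Proof.* Let $D$ be the least common denominator of the entries of $A^{-1}$ and $A^{-1}c$. For an anchor $p$, the number $\|p-c\|_*^2-1$ is positive, hence at least $D^{-2}$. By (7), $\|p-c\|_*-1\ge1/(3D^2)$. Proposition 1 then gives $\|a\|\le72\rho D^2$ for every long $a$. So $T^1$ is defined by inequalities whose encoding length is polynomial in $\ell$.

A rational point $x$ lies outside $T^1$ exactly when the convex semialgebraic set
$$\{(a,\beta):\sigma(a)<\beta+1,\ \langle a,x\rangle>\beta\}$$
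contains an integer point. In fixed dimension, this can be decided and such a point found in polynomial time [13]. The equivalence of separation and optimization [12, Chapter 6] then yields an optimal vertex, or detects emptiness, in polynomial time.

To list the vertices, keep the convex hull of those found so far, and maximize the left-hand side of each of its defining inequalities over $T^1$. This either finds a new vertex or proves that the hull equals $T^1$. By Theorem 2(a), there are at most $(1000\rho)^{2n^2}$ vertices. ∎

The proof of Theorem 2(a) uses only a few properties of ellipsoids, and other curved bodies share them.

**Corollary 2.** *Let $K\subset\mathbb R^n$ be a convex body with $C^2$ boundary of positive Gaussian curvature. There is a constant $C_K$ such that $N(K')\le C_K\rho^{2n}$ for every $\rho\ge1$ and every invertible affine image $K'$ of $K$ with $\ell_1$-diameter at most $\rho$.*

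*Proof.* By Blaschke's rolling theorem, $K$ is a Minkowski summand of a ball [15, Section 3.2]. So $K'$ is a summand of the image of that ball, which is an ellipsoid of radius $O_K(\rho)$. Enlarge $\rho$ by a constant factor so that it bounds this radius, and use the norms of this ellipsoid. Let $\sigma$ and $y(u)$ now refer to $K'$. The summand property gives
$$\sigma(b)-\langle b,y(u)\rangle\le\|b\|-(b,u),$$
$$\sigma(b)+\sigma(b')-\sigma(b+b')\le\|b\|+\|b'\|-\|b+b'\|.$$
With these inequalities, Lemma 1, Proposition 1 and the argument for Lemma 3 are unchanged.

The Gauss map of $K$ is Lipschitz, so $\|u-u'\|\le\kappa\|y(u)-y(u')\|_*$ for some $\kappa\ge1$ that depends only on $K$. Raise the threshold for long vectors to $5000\kappa^2\rho^2$. The proof of Proposition 2 then holds with $\kappa\rho$ in place of $\rho$.

Finally, the points within $\|\cdot\|_*$-distance $1/\rho$ of the boundary of $K'$ have volume $O_K(1/\rho)$ relative to the unit ball of that norm. So there are $O_K(\rho^{n-1})$ anchors, and the count in the proof of Theorem 2(a) applies. ∎

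The constant in Corollary 2 must depend on $K$. By Theorem 1, every convex body that contains the polytope of Example 2 and is close enough to it has the same closure, and such a body can be smooth and positively curved.

The exponents in parts (b) and (c) of Theorem 2 differ by $22$. We have not determined the exact worst-case exponent in a given dimension.
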